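\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[margin=1in]{geometry}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\epsilon}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\Desc}{\textsc{Descent}}
\title{Multilevel surrogate methods for stochastic nonconvex constrained
optimization without sample-wise smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study nonconvex problems with $d$ nonnegative variables, a stochastic
objective and $m$ stochastic equality constraints. Without sample-wise
smoothness, Shi and Wang find an $\eps$-KKT point with $\tilde O(\eps^{-4})$
stochastic gradients and $\tilde O(\eps^{-6})$ stochastic constraint values.
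In the same setting we need $\tilde O(\eps^{-p})$ gradients and
$\tilde O(\eps^{-2})$ values, where $p$ depends only on $n=d-m$. We obtain
$p=2$ for $n\le3$, $p<3$ for $n\le6$, and $p<4$ for every $n$. Lower bounds
show that the exponent $2$ cannot be improved, and that it is attainable in the
worst case if and only if $n\le3$. The obstruction for $n\ge4$ is exceptional:
in every dimension, for almost every small linear term in the objective,
$\tilde O(\eps^{-2})$ calls to each oracle suffice. All upper bounds hold with
high probability. Their constants may be exponential in $d$.
\end{abstract}

\section{Introduction}

We consider the problem
\begin{equation}\label{p}
\min_{x\in\R^d}\ f(x)=\E_\xi[F(x;\xi)]\quad\text{s.t.}\quad
c(x)=\E_\zeta[C(x;\zeta)]=0,\quad x\ge0,
\end{equation}
where $f:\R^d\to\R$ and $c:\R^d\to\R^m$ are smooth and may be nonconvex. An
algorithm sees only samples of $\nabla F$, $\nabla C$ and $C$. We call
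$n=d-m\ge1$ the number of \emph{degrees of freedom}. Adding an inequality
constraint through a slack variable leaves $n$ unchanged.

\subsection{Related work}

\subsubsection*{Stochastic nonconvex constrained optimization}
The closest work is that of Shi and Wang \cite{SW}. Under a strong
Mangasarian--Fromovitz constraint qualification (MFCQ), their Theorem 6 bounds
the numbers of gradient and constraint-value calls by
$\tilde O(\eps^{-4},\eps^{-6})$. Their Theorem 7 gives
$\tilde O(\eps^{-3},\eps^{-5})$ when the sample functions have Lipschitz
gradients. For equality constraints alone, Cui et al.\ \cite{Cui} reach
$O(\eps^{-3})$ for all oracles, in expectation, under mean-square smoothness
and Lipschitz Hessians. Curtis et al.\ \cite{Curtis} obtain
$\tilde O(\eps^{-6})$ with mean-square Lipschitz continuity of the constraint
values only. The lower bounds $\Omega(\eps^{-4})$ and $\Omega(\eps^{-3})$ of
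\cite{Arj} use a dimension that grows with $1/\eps$.

\subsubsection*{Stationary points in fixed dimension}
With exact oracles on a box, Vavasis \cite{Vav} improved on gradient descent by
a grid search. Bubeck and Mikulincer \cite{BM} introduced gradient flow
trapping, and Hollender and Zampetakis \cite{HZ} refined it into the parallel
trap that we adapt. Trapping with exact gradients only is studied in
\cite{ZSS}, and the benefit of randomization in \cite{Rand}. Starting a local
search from the best of many random points is due to Aldous \cite{Ald}.
Genericity with respect to a linear term goes back to \cite{SR}, and smoothed
complexity to \cite{ST}.

\subsection{Challenges}
The strong MFCQ of \cite{SW}, applied at the origin, forces $d\le\nu^{-2}$,
where $\nu$ is its constant. Fixing the constants of that theory thus bounds
the dimension, and \cite{Arj} does not rule out better exponents. Three
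difficulties arise in finding them. A descent step gains only $\eps^2$ in an
exact merit function, while we can afford errors of size $\eps$ in the
constraint values. Global search compares function values, which must be
recovered from noisy gradients. Finally, the search has to stay near an unknown
curved feasible set if the exponent is to depend on $n$ and not on $d$.

\subsection{Contributions}
We replace \eqref{p} by a single smooth random surrogate whose coefficients are
sampled only when needed. Constraint values are requested at one point only.
Table \ref{tab} lists the resulting bounds.

First, we lower both exponents of \cite[Theorem 6]{SW} for every $n$. For
$n\le6$ we also lower both exponents of \cite[Theorem 7]{SW}, without its
smoothness assumption. Second, we show that the gradient exponent $2$ is
attainable exactly when $n\le3$, and that our number of constraint values is
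optimal for every $n$ (Theorem \ref{thm:low}). Third, we attain the exponent
$2$ in every dimension for almost every linear term.

Our constants may be exponential in $d$, so the gain is in the dependence on
$\eps$. For $n\ge4$ our worst-case upper and lower exponents do not meet.

\begin{table}[ht]\centering\small
\caption{Oracle complexity up to logarithmic factors.}\label{tab}
\begin{tabular}{llll}\toprule
Setting & Gradients & Constraint values & Ref.\\\midrule
bounded noise & $\eps^{-4}$ & $\eps^{-6}$ & \cite{SW}\\
bounded noise, sample-wise smooth & $\eps^{-3}$ & $\eps^{-5}$ & \cite{SW}\\\midrule
bounded noise, $n\le3$ & $\eps^{-2}$ & $\eps^{-2}$ & Thm.\ \ref{thm:trap}\\
bounded noise, $n=4$ & $\eps^{-5/2}$ & $\eps^{-2}$ & Thm.\ \ref{thm:trap}\\
bounded noise, $n\ge5$ & $\eps^{-4+(16n-8)/(n^2+9n-4)}$ & $\eps^{-2}$ & Thm.\ \ref{thm:samp}\\
bounded noise, any $n$, a.e.\ linear term & $\eps^{-2}$ & $\eps^{-2}$ & Thm.\ \ref{thm:gen}\\
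\bottomrule\end{tabular}\end{table}

\subsection{Outline}
Section \ref{s:pre} states the assumptions. Section \ref{s:sur} builds the
surrogate and a descent routine. Section \ref{s:alg} analyzes three algorithms,
Section \ref{s:low} proves the lower bounds, and Section \ref{s:con} concludes.

\section{Preliminaries and assumptions}\label{s:pre}

Norms are Euclidean or spectral unless marked otherwise. The columns of
$\nabla c$ are the $\nabla c_i$. Every oracle call uses a fresh independent
sample, as in the mini-batch method of \cite{SW}.

\begin{definition}
A point $x\ge0$ is an $\eps$-KKT point if some $\lambda\in\R^m$ and $\mu\ge0$
satisfy $\|\nabla f(x)+\nabla c(x)\lambda-\mu\|\le\eps$, $\|c(x)\|\le\eps$ and
$\mu^\top x\le\eps$.
\end{definition}

\begin{assumption}\label{a1}
For some $L\ge2$, on $\R^d_{\ge0}$ both $\nabla f$ and $\nabla c$ are bounded
by $L$ and $L$-Lipschitz, $\|c(0)\|\le L$, and $f$ is level bounded.
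\end{assumption}

\begin{assumption}[Strong MFCQ]\label{a2}
There is $\nu\in(0,1]$ such that, for each $x\ge0$, the singular values of
$\nabla c(x)$ are at least $\nu$, and some unit vector $z$ has
$\nabla c(x)^\top z=0$ and $z_l\ge\nu$ whenever $x_l=0$.
\end{assumption}

\begin{assumption}\label{a3}
At each point, $\nabla F$, $\nabla C$ and $C$ are unbiased for $\nabla f$,
$\nabla c$ and $c$, with errors at most $\sigma$ almost surely.
\end{assumption}

These assumptions are in force throughout. Normalize $f(0)=0$ and put
$\kappa=\nu^2/(1+\nu)$, $G=2L$, $\rho=5G/\kappa$. By level boundedness there is
$R\ge1$ with
\begin{equation}\label{R}
f(x)\ge\rho\|c(0)\|+2\qquad\text{if }x\ge0,\ \|x\|_\infty=R .
\end{equation}
All queries lie in $\Omega=[0,2R]^d$. The derivative bounds are used only on
$\Omega$, which takes the place of the convex set containing the iterates in
\cite{SW}.

The algorithms know $d,L,\nu,\sigma,R$. A \emph{constant} depends only on
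these. We write $a\lesssim b$ or $a=O(b)$ for an inequality up to a constant,
and $\tilde O$ also hides powers of $\log(1/(\eps\gamma))$, where
$\gamma\le1/8$ is the failure probability. We take $\eps$ below a suitable
constant. Let $t_j=2R\,2^{-j}$ for $j\ge0$. A \emph{$t$-cube}, for $t=t_j$, is
a closed dyadic subcube of $\Omega$ of side $t$.

\begin{lemma}\label{l:reg}
{\rm(i)} If $x,\mu\ge0$ and $\mu^\top x=0$, then
$\|\nabla c(x)\lambda-\mu\|\ge\kappa\|\lambda\|$ for all $\lambda$.

{\rm(ii)} Let $B\subseteq\Omega$ be a box with sides at most $W$, and $A$ a
constant. The set $\{x\in B:\|c(x)\|\le At\}$ meets $O((1+W/t)^n)$ $t$-cubes.
\end{lemma}
\begin{proof}
(i) Let $w=\nabla c(x)\lambda-\mu$. Assumption \ref{a2} gives
$-z^\top w=z^\top\mu\ge\nu\|\mu\|$. Hence
$\nu\|\lambda\|\le\|w\|+\|\mu\|\le(1+1/\nu)\|w\|$.

(ii) Split $\Omega$ into $O(1)$ cubes of diameter at most $\nu/(2L)$. On one of
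them, let the columns of $Z\in\R^{d\times n}$ be an orthonormal basis of the
null space of $\nabla c^\top$ at the center. The map $x\mapsto(c(x),Z^\top x)$
multiplies distances in this cube by at least $\nu/2$. It sends our set into
the product of a ball of radius $At$ in $\R^m$ and a ball of radius $\sqrt dW$
in $\R^n$. By volume, a $t$-separated subset has $O((1+W/t)^n)$ points.
\end{proof}

\section{Multilevel surrogates and descent steps}\label{s:sur}

\subsection{Construction of the surrogates}

Fix $\eta=t_J\asymp\eps$ with $\eta/\eps$ sufficiently small. We use a
telescoping sum as in multilevel Monte Carlo \cite{Giles}. Let $h(\alpha)$ be
$0$ for $\alpha\le0$, $2\alpha^2$ on $[0,\frac12]$, $1-2(1-\alpha)^2$ on
$[\frac12,1]$, and $1$ for $\alpha\ge1$. For each $j\ge0$ the functions
\[
\psi_{j,z}(x)=\prod_{l=1}^d h(1-|x_l-z_l|/t_j),\qquad z\in\Omega\cap t_j\mathbb Z^d,
\]
sum to one on $\Omega$. Level $-1$ consists of $\psi_{-1,0}\equiv1$. An
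\emph{edge of level $j$} is a pair $e=(z,y)$ for which
$\psi_e=\psi_{j,z}\psi_{j-1,y}$ is not identically zero on $\Omega$. Then
$\|z-y\|\lesssim t_j$, and only $O(1)$ edges of level $j$ are active on any
$t_j$-cube.

Let $q$ be one of $f,c_1,\dots,c_m$. Put $T_z(x)=q(z)+\nabla q(z)^\top(x-z)$
and $q_j=\sum_z\psi_{j,z}T_z$. Since $q_j-q_{j-1}=\sum_e\psi_e(T_z-T_y)$,
\begin{equation}\label{exp}
q_J(x)=q(0)+\nabla q(0)^\top x+\sum_{j=0}^J\ \sum_{e\text{ of level }j}
\psi_e(x)\bigl[t_ja_e+b_e^\top(x-z)\bigr],
\end{equation}
where
\[
a_e=\int_0^1\bigl(\nabla q(y+\alpha(z-y))-\nabla q(y)\bigr)^\top
\frac{z-y}{t_j}\,d\alpha,\qquad b_e=\nabla q(z)-\nabla q(y).
\]
Note that $\|(a_e,b_e)\|\lesssim t_j$. A uniform $\alpha$ and three gradient
calls give an unbiased estimate of $(a_e,b_e)$ of norm $O(1)$. Attach to each
edge a sequence of $N=\lceil\Lambda\eta^{-2}\rceil$ independent such estimates,
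each drawn when first needed and then stored. Estimate $\nabla f(0)$,
$\nabla c(0)$ and $c(0)$ by averaging $O(\eta^{-2}\log(1/\gamma))$ calls.
\emph{No other constraint values are ever requested.}

Let $\mathcal E$ be the event that the estimates at the origin have error at
most $\eta$ and that, for all $q$, all edges and all $k\le N$, the mean of the
first $k$ estimates has error at most $\sqrt{\Lambda/k}/(J+1)$. There are
$O(\eta^{-d})$ edges. By Hoeffding's inequality and a union bound,
$\Pr(\mathcal E)\ge1-\gamma/2$ for some $\Lambda=O(\log^3(1/(\eta\gamma)))$.
Until the end of Section \ref{s:alg} we fix an outcome in $\mathcal E$.

The \emph{fine surrogate} $\hat q$ is \eqref{exp} with every coefficient
replaced by its full sample mean. For dyadic $r\gtrsim\eta$, the \emph{coarse
surrogate} $q^r$ has the same estimates at the origin, keeps only levels with
$t_j\ge r$, and uses only the first
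\[
N_j(r)=\min\{N,\lceil\Lambda t_j^2r^{-4}\rceil\}
\]
estimates at level $j$. Evaluating $\hat q$ and $\nabla\hat q$ at a point costs
$\tilde O(\eta^{-2})$ calls. If a set $X$ meets $|X|_j$ $t_j$-cubes, then
evaluating $q^r$ and $\nabla q^r$ on all of $X$ costs
\begin{equation}\label{cost}
O\Bigl(\sum\nolimits_{j:\,t_j\ge r}|X|_j\,N_j(r)\Bigr).
\end{equation}

\begin{lemma}\label{l:sur}
On $\Omega$, the gradient $\nabla\hat q$ is $O(1)$-Lipschitz, and
\[
|\hat q-q|+\|\nabla\hat q-\nabla q\|\lesssim\eta,\qquad
|q^r-\hat q|\lesssim r^2,\qquad\|\nabla q^r-\nabla\hat q\|\lesssim r .
\]
\end{lemma}
\begin{proof}
Near a point $x$ write $q_J-T_x=\sum_z\psi_{J,z}(T_z-T_x)$. Each active
$T_z-T_x$ is affine, with value $O(\eta^2)$ and gradient $O(\eta)$. So $q_J$
has value error $O(\eta^2)$, gradient error $O(\eta)$ and an $O(1)$-Lipschitz
gradient.

Changing all coefficients of level $j$ by at most $\omega_j$ changes the value
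by $O(\omega_jt_j)$, the gradient by $O(\omega_j)$, and the Lipschitz constant
of the gradient by $O(\omega_j/t_j)$. Between $q_J$ and $\hat q$ we have
$\omega_j\le\eta/(J+1)$. Summing over $j$ proves the claims on $\hat q$.

Now compare $q^r$ with $\hat q$. A kept level differs only if $N_j(r)<N$, and
then $\omega_j\le2r^2/((J+1)t_j)$. A dropped level has
$\omega_j\lesssim t_j+\eta\lesssim t_j<r$. Summing gives the last two bounds.
\end{proof}

Our merit function is $\phi=\hat f+\rho\|\hat c\|$. For an $r$-cube $Q$ with
center $z_Q$, let $f_Q$ and $c_Q$ be the linearizations of $f^r$ and $c^r$ at
$z_Q$. The function $\phi_Q=f_Q+\rho\|c_Q\|$ is convex, and Lemma \ref{l:sur}
gives a constant $C_0$ with
\begin{equation}\label{model}
|\phi_Q-\phi|\le C_0r^2,\qquad\|c_Q-\hat c\|\le C_0r^2\qquad\text{on }Q.
\end{equation}
Call a $t$-cube $Q$ with $t\ge r$ \emph{live} if $\|c^r(z_Q)\|\le C_1t$. Given
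a constant $A_0$, Lemma \ref{l:sur} lets us choose the constant $C_1$ so that
parents of live cubes are live, and so is every such cube containing a point
with $\|\hat c\|\le A_0r$. On a live $t$-cube $\|c\|\lesssim t$, so Lemma
\ref{l:reg}(ii) bounds the number of live cubes.

\subsection{Descent on the surrogate}

We use the classical trust-region step for an exact penalty; see, e.g.,
\cite{CGT}. For $x\in[0,R]^d$, let $s(x,\Delta)$ minimize
\[
m(s)=\nabla\hat f(x)^\top s+\rho\|\hat c(x)+\nabla\hat c(x)^\top s\|
\quad\text{s.t.}\quad x+s\ge0,\ \|s\|\le\Delta,
\]
and let $\pr(x,\Delta)=m(0)-m(s(x,\Delta))$. By Lemma \ref{l:sur},
$\|\nabla\hat f\|,\|\nabla\hat c\|\le G$, and there is a constant $M\ge3$ with
\begin{equation}\label{taylor}
|\phi(x+s)-\hat f(x)-m(s)|\le(M-3)\|s\|^2 .
\end{equation}

\begin{lemma}\label{l:step}
There is a dyadic constant $\Delta_0\le R$ such that the following holds for
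$\eta\le\Delta\le\Delta_0$, $s=s(x,\Delta)$ and $x^+=x+s$.

{\rm(i)} If $\pr(x,\Delta)\le M\Delta^2$, then $\|\hat c(x)\|\le G\Delta$, and
some $\|\lambda\|\le\rho$ and $\mu\ge0$ satisfy
\begin{equation}\label{cert}
\|\nabla\hat f(x^+)+\nabla\hat c(x^+)\lambda-\mu\|\lesssim\Delta,\qquad
\|\hat c(x^+)\|\lesssim\Delta^2,\qquad\mu^\top x^+=0.
\end{equation}
If also $\Delta=\eta$, then $x^+$ is an $\eps$-KKT point of \eqref{p}.

{\rm(ii)} Otherwise, for all $\alpha\in[0,1]$,
\[
\phi(x+\alpha s)\le\phi(x)-3\alpha\Delta^2,\qquad
\|\hat c(x+\alpha s)\|\le\max\{\|\hat c(x)\|-\alpha\kappa\Delta/5,\ 2\kappa\Delta/5\}.
\]
\end{lemma}
\begin{proof}
Let $\ell=\hat c(x)+\nabla\hat c(x)^\top s$. The subproblem is convex and $0$
is interior to the ball. So there are $\lambda\in\rho\,\partial\|\cdot\|(\ell)$,
$\mu\ge0$ and $\beta\ge0$ with
\[
w:=\nabla\hat f(x)+\nabla\hat c(x)\lambda-\mu=-\beta s,\qquad
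\mu^\top x^+=0,\qquad\beta(\|s\|-\Delta)=0 .
\]
The subgradient inequality gives $\pr\ge-w^\top s=\Delta\|w\|$. Take $\Delta_0$
so small that $\|\nabla\hat c(x)-\nabla c(x^+)\|\le\kappa/5$ and
$M\Delta_0<3G$. If $\ell\ne0$ then $\|\lambda\|=\rho$, and Lemma \ref{l:reg}(i)
at $x^+$ gives $\|w\|\ge\frac45\kappa\rho-G=3G$. Thus
\begin{equation}\label{big}
\ell\ne0\quad\Longrightarrow\quad\pr\ge3G\Delta>M\Delta^2.
\end{equation}
In case (i), therefore, $\ell=0$ and $\|w\|\le M\Delta$. This yields
$\|\hat c(x)\|\le G\Delta$ and \eqref{cert}. Lemma \ref{l:sur} and the choice
of $\eta/\eps$ give the last claim.

In case (ii), the first bound follows from \eqref{taylor} and convexity of $m$.
If $\ell\ne0$, then \eqref{big} gives
$\rho\|\ell\|\le\rho\|\hat c(x)\|-2G\Delta$. So always
$\|\ell\|\le(\|\hat c(x)\|-2\kappa\Delta/5)_+$. For small $\Delta_0$ the
linearization error of $\hat c$ at $x+\alpha s$ is at most
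$\alpha\kappa\Delta/5$, and convexity of the norm gives the second bound.
\end{proof}

The routine $\Desc(x,K)$ takes $K$ steps $x\leftarrow x^+$ with radius
$\Delta=\min\{\Delta_0,\max\{\eta,\|\hat c(x)\|/(2G)\}\}$ and returns the last
point. If case (i) occurs, it \emph{halts the whole algorithm} with output
$x^+$. In that event $\|\hat c(x)\|\le G\Delta$ forces $\Delta=\eta$, so the
output is an $\eps$-KKT point. Until it halts, Lemma \ref{l:step}(ii) gives the
following for the polygonal path from $x$.
\begin{itemize}
\item[(D1)] Every point $u$ of the path has $\phi(u)+2\eta\|u-x\|\le\phi(x)$.
At the endpoint, the right side improves to $\phi(x)-K\eta^2$.
\item[(D2)] Along the path, $\|\hat c\|\le\max\{\|\hat c(x)\|,2G\eta\}$.
\item[(D3)] After at most $K_0=O(\log(1/\eta))$ steps, of total length
$O(\|\hat c(x)\|)$, we have $\|\hat c\|\le2G\eta$ from then on. We take
$K_0\ge2$.
\end{itemize}
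For (D3), note that while $\|\hat c\|>2G\eta$ each step lowers $\|\hat c\|$ by
at least $\kappa\Delta/5$. By \eqref{R}, a path along which $\phi$ does not
increase stays in $[0,R)^d$ if it starts in $[0,R]^d$ with
$\phi\le\phi(0)+\frac12$. All our paths start in this way.

\section{Multilevel surrogate methods}\label{s:alg}

\subsection{Trapping approach}

Algorithm \ref{alg1} adapts the parallel trap of \cite{BM,HZ}. A \emph{cut} of
a box is its intersection with a hyperplane perpendicular to a chosen longest
side. The \emph{wall} of a box is its boundary relative to $\R^d_{\ge0}$. The
number of rounds $I=O(\log(1/\eta))$ is fixed in the proof of Theorem
\ref{thm:trap}.

\begin{algorithm}[ht]\caption{Trapping approach}\label{alg1}
\begin{algorithmic}[1]
\STATE Set $x_1=\Desc(0,K_0)$ and $B_1=[0,R]^d$.
\FOR{$i=1,\dots,I$}
\STATE Let $W_i$ be the longest side of $B_i$. Set
$\delta_i=\eta^2+\eta W_i/(10I)$, $\tau_i=2G\eta+(I+1-i)\delta_i$,
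$\theta_i=i\eta/I$ and $\Phi_i(u)=\phi(u)+\theta_i\|u-x_i\|$.
\STATE Search two cuts by Lemma \ref{l:cut}, one in the second and one in the
fourth fifth of that side.
\STATE Let $x'$ minimize $\Phi_i$ among $x_i$ and the points found. Set
$x_{i+1}=\Desc(x',K_0)$.
\STATE Split $B_i$ at the cut farther from $x_{i+1}$. Let $B_{i+1}$ be the part
containing $x_{i+1}$.
\ENDFOR
\end{algorithmic}\end{algorithm}

\begin{lemma}\label{l:cut}
Let $p=2$ if $n\le3$ and $p=5/2$ if $n=4$. There is a search of a cut $H$ that
returns $y\in H$ with $\|\hat c(y)\|\le\tau_i$ and
\[
\Phi_i(y)\le\Phi_i(u)+\delta_i\qquad\text{for all $u\in H$ with }
\|\hat c(u)\|\le\tau_i-\delta_i .
\]
It may return nothing if there is no such $u$. If the position of $H$ is
uniform in a fifth of the side, the expected cost is $\tilde O(\eta^{-p})$.
\end{lemma}
\begin{proof}
Drop the index $i$. Let $r$ be the largest dyadic length with
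$C_0r^2\le\delta/2$. Then $r\asymp\sqrt\delta\ge\eta$ and
$\tau\le2G\eta+\sqrt\delta\le A_0r$ for a constant $A_0$. Starting from
$\Omega$, examine the children of each live cube that meets $H$, down to side
$r$. On each live $r$-cube $Q$ reached, solve the convex problem
\[
\min\{\phi_Q(u)+\theta\|u-x\|:\ u\in Q\cap H,\ \|c_Q(u)\|\le\tau-\delta/2\}.
\]
Return a solution of least value. Any $u$ as in the statement lies in such a
cube and is feasible for its problem. So \eqref{model} gives both guarantees.

A given $t$-cube meets $H$ with probability $O(\min\{1,t/W\})$. By Lemma
\ref{l:reg}(ii), we examine $O((1+W/t)^{n-1})$ $t$-cubes in expectation. Let
$X$ be the set of centers of examined cubes. Then $|X|_j$ is at most a constant
times the number of examined cubes of side at least $t_j$. By \eqref{cost} the
expected cost is
\[
\tilde O\Bigl(\eta^{-2}+\sum_{r\le t_j\le W}(W/t_j)^{n-1}\,t_j^2\,\delta^{-2}\Bigr).
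\]
The sum is $\tilde O(W^2\delta^{-2})$ for $n\le3$ and $O(W^3\delta^{-5/2})$ for
$n=4$. It remains to use $\delta\ge\eta W/(10I)$.
\end{proof}

Algorithm \ref{alg1} draws each cut uniformly, and redraws it whenever the cost
exceeds twice the bound on its expectation.

\begin{theorem}[{\bf Oracle complexity of the trapping approach}]\label{thm:trap}
Suppose that Assumptions \ref{a1}--\ref{a3} hold and $n\le4$. With probability
at least $1-\gamma$, Algorithm \ref{alg1} returns an $\eps$-KKT point using
$O(\eps^{-2}\log(1/\gamma))$ constraint values. The number of objective and
constraint gradients is $\tilde O(\eps^{-2})$ if $n\le3$ and
$\tilde O(\eps^{-5/2})$ if $n=4$.
\end{theorem}
\begin{proof}
We show by induction that, until the algorithm halts, $x_i\in B_i$,
$\|\hat c(x_i)\|\le2G\eta$, and
\begin{equation}\label{inv}
\Phi_i(u)>\phi(x_i)\quad\text{for all $u$ in the wall of $B_i$ with }
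\|\hat c(u)\|\le\tau_i .
\end{equation}
For $i=1$ this follows from \eqref{R} and (D3).

In round $i$, (D1) and (D2) show that every point $u$ of the path from $x'$ has
$\Phi_i(u)\le\Phi_i(x')\le\phi(x_i)$ and $\|\hat c(u)\|\le\tau_i$. By
\eqref{inv} the path avoids the wall, so $x_{i+1}\in B_i$. Moreover
$\Phi_i(x_{i+1})\le\Phi_i(x')-2\eta^2$, and (D3) bounds $\hat c(x_{i+1})$. The
triangle inequality gives, for every $u$,
\begin{equation}\label{tri}
\Phi_{i+1}(u)-\phi(x_{i+1})\ge\Phi_i(u)-\Phi_i(x_{i+1})+\frac\eta I\|u-x_{i+1}\|.
\end{equation}
Let $u$ be in the wall of $B_{i+1}$ with
$\|\hat c(u)\|\le\tau_{i+1}\le\tau_i-\delta_i$. If $u$ is in the wall of $B_i$,
the right side of \eqref{tri} is positive by \eqref{inv}. Otherwise $u$ is on
the chosen cut. The cuts are at least $W_i/5$ apart, so
$\|u-x_{i+1}\|\ge W_i/10$. Lemma \ref{l:cut} gives
$\Phi_i(u)\ge\Phi_i(x')-\delta_i$. The right side of \eqref{tri} is then at
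least $2\eta^2-\delta_i+\eta W_i/(10I)=\eta^2$. This completes the induction.

Each round shrinks a longest side to at most $4/5$ of its length, so
$W_{i+d}\le\frac45W_i$. Since $\phi$ is $O(1)$-Lipschitz, we can fix
$I=O(\log(1/\eta))$ such that $\phi$ varies by less than $\eta^2$ on $B_I$. By
(D1), round $I$ cannot be completed, so the algorithm halts.

By Markov's inequality, each draw of a cut is accepted with probability at
least $1/2$. With probability $1-\gamma/2$, no cut needs more than
$\lceil\log_2(4I/\gamma)\rceil$ draws. The fine surrogate is evaluated at
$O(IK_0)$ points. Adding the costs proves the theorem.
\end{proof}

\subsection{Sampling approach}

For larger $n$, a whole cut is too expensive to search. Following the idea of
\cite{Ald}, we use random points to reach a sublevel set of small volume, and
then explore one component of that set. Let $n\ge5$ and choose dyadic lengths
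\[
r\asymp\eta^{(8n-4)/(n^2+9n-4)},\qquad\ell\asymp r^{(n-1)/(2n-1)},
\]
so that $\eta\le r\le\ell$. Put $A_0=2G$, $\delta=C_0r^2$ and
$K=K_0+\lceil5\delta/\eta^2\rceil$. Only cubes in $[0,R]^d$ are used here. For
a live $r$-cube $Q$, let $y_Q$ minimize $\phi_Q$ on $Q$, with value $g(Q)$. Two
$r$-cubes are \emph{adjacent} if their distance is at most $C_2r$, for a large
constant $C_2$.

A \emph{trial} keeps all live cubes of side at least $\ell$. Below that scale,
down to side $r$, it keeps each live child of a kept cube independently with
probability $2^{-n}$. By Lemma \ref{l:reg}(ii), it examines $O(J\ell^{-n})$
cubes in expectation. It is abandoned if it examines more than four times this
bound.

\begin{algorithm}[ht]\caption{Sampling approach}\label{alg2}
\begin{algorithmic}[1]
\STATE Set $x_1=\Desc(0,K_0)$. Run $\lceil4\log(2/\gamma)\rceil$ independent trials.
\STATE Let $Q_1$ minimize $g$ among the kept $r$-cubes and an $r$-cube
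containing $x_1$.
\STATE Set $x_2=\Desc(y_{Q_1},K)$.
\STATE Let $E$ be the set of live $r$-cubes with $g<g(Q_1)$. Explore by
breadth-first search the component $E'$ of $E$ that contains a cube of $x_2$.
\STATE Let $Q_2$ minimize $g$ on $E'$. Run $\Desc(y_{Q_2},K)$.
\end{algorithmic}\end{algorithm}

\begin{lemma}\label{l:hit}
With probability at least $1-\gamma/2$ over the trials,
$|E|\lesssim J(\ell/r)^n$.
\end{lemma}
\begin{proof}
Without abandonment, a trial keeps each live $r$-cube with probability
$\pi=(r/\ell)^n$. Let $E^*$ be a fixed set of live $r$-cubes and $Z$ the number
of them that are kept. Cubes in different $\ell$-cubes are kept independently.
Two cubes whose smallest common ancestor has side $t\in[r,\ell]$ are both kept
with probability $\pi(r/t)^n$. By Lemma \ref{l:reg}(ii), each cube has
$O((t/r)^n)$ such partners. Hence $\E Z^2\le(\E Z)^2+CJ\,\E Z$ for a constant
$C$.

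Let $E^*$ consist of the $\lceil CJ/\pi\rceil$ live $r$-cubes with least $g$.
If there are fewer, there is nothing to prove. Then
$\Pr(Z>0)\ge(\E Z)^2/\E Z^2\ge1/2$. A trial is abandoned with probability at
most $1/4$. So with probability $1-\gamma/2$ some completed trial keeps a cube
of $E^*$, and then $E\subseteq E^*$.
\end{proof}

\begin{theorem}[{\bf Oracle complexity of the sampling approach}]\label{thm:samp}
Suppose that Assumptions \ref{a1}--\ref{a3} hold and $n\ge5$. With probability
at least $1-\gamma$, Algorithm \ref{alg2} returns an $\eps$-KKT point using
$O(\eps^{-2}\log(1/\gamma))$ constraint values and $\tilde O(\eps^{-p})$
objective and constraint gradients, where
\[
p=4-\frac{16n-8}{n^2+9n-4}.
\]
In particular, $p=32/11$ for $n=5$ and $p=128/43$ for $n=6$.
\end{theorem}
\begin{proof}
Suppose that no call of $\Desc$ halts. By (D3), $x_1$ and $x_2$ lie in live
cubes. By \eqref{model} and (D1), $\phi(x_2)<g(Q_1)-4\delta$. So a cube of
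$x_2$ has $g<g(Q_1)-3\delta$, the set $E'$ is well defined, and
$\phi(y_{Q_2})<g(Q_1)-2\delta$.

Since $Q_2$ is live, $\|\hat c(y_{Q_2})\|\lesssim r$. By (D3), the last run
reaches $\|\hat c\|\le2G\eta$ within distance $O(r)$, and its later steps have
length at most $\eta\le r$. From then on its iterates lie in live cubes with
$g\le\phi(y_{Q_2})+\delta<g(Q_1)$. For large $C_2$, all these cubes belong to
$E'$. Its endpoint therefore has
$\phi\ge g(Q_2)-\delta\ge\phi(y_{Q_2})-2\delta$. This contradicts the decrease
of $5\delta$ given by (D1). So the algorithm halts.

We now count calls. The cube centers examined in the trials meet
$\tilde O(\min\{t^{-n},\ell^{-n}\})$ $t$-cubes. By Lemma \ref{l:hit}, a walk
around a spanning tree of $E'$ has length
$\tilde O(r(\ell/r)^n)=\tilde O(\ell^{1-n})$. Together with Lemma
\ref{l:reg}(ii), this shows that $E'$ and its neighbors meet
$\tilde O(\min\{t^{-n},\ell^{1-n}/t\})$ $t$-cubes. Either count, multiplied by
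$t^2$, is $\tilde O(\ell^{2-n})$. By \eqref{cost}, the coarse evaluations cost
$\tilde O(\ell^{2-n}r^{-4})$. The descents cost $\tilde O(K\eta^{-2})$. The
total is
\[
\tilde O\bigl(r^{-(n^2+5n-2)/(2n-1)}+r^2\eta^{-4}\bigr)=\tilde O(\eta^{-p}).\qedhere
\]
\end{proof}

\subsection{Adaptive radius approach}

Let $V=\{v:\|v\|_1\le1/R\}$. For $v\in V$, replace $F(x;\xi)$ by
$F(x;\xi)-v^\top x$. The algorithm is not told $v$. The edge estimates involve
only gradient differences, so the surrogate becomes $\hat f(x)-v^\top x$ and
the event $\mathcal E$ does not depend on $v$. The slack in $G=2L$ and in
\eqref{R} makes Section \ref{s:sur} valid uniformly over $V$.

\begin{algorithm}[ht]\caption{Adaptive radius approach}\label{alg3}
\begin{algorithmic}[1]
\STATE Set $x=0$.
\WHILE{$\pr(x,\eta)>M\eta^2$}
\STATE Take the largest dyadic $\Delta\in[\eta,\Delta_0]$ with
$\pr(x,\Delta)>M\Delta^2$. Set $x\leftarrow x+s(x,\Delta)$.
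\ENDWHILE
\STATE Return $x+s(x,\eta)$.
\end{algorithmic}\end{algorithm}

\begin{theorem}[{\bf Oracle complexity for generic objectives}]\label{thm:gen}
Suppose that Assumptions \ref{a1}--\ref{a3} hold, with any $n$. On
$\mathcal E$, for every $v\in V$, Algorithm \ref{alg3} returns an $\eps$-KKT
point of the problem with objective $f(x)-v^\top x$. It uses
$O(\eps^{-2}\log(1/\gamma))$ constraint values and at most
$S(v)\,\tilde O(\eps^{-2})$ gradients, where
\begin{equation}\label{int}
\int_VS(v)\,dv\lesssim\log(1/\eps).
\end{equation}
Consequently:
\begin{itemize}
\item[\rm(a)] If $v$ is independent of the samples and has density at most $D$
on $V$, then for any $\beta>0$, $\tilde O(D\beta^{-1}\eps^{-2})$ gradients
suffice with probability $1-\gamma-\beta$.
\item[\rm(b)] Fix $\gamma$. For almost every $v\in V$ and every small $\eps$,
$\tilde O(\eps^{-2})$ gradients suffice with probability $1-\gamma$. Here the
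constant also depends on $v$ and $\gamma$.
\end{itemize}
\end{theorem}
\begin{proof}
A step of radius $\Delta$ lowers $\phi$ by at least $3\Delta^2$. So the method
stops, its output is correct by Lemma \ref{l:step}(i), and only $O(1)$ steps
have radius $\Delta_0$.

Fix $\Delta<\Delta_0$ and cover $[0,R]^d$ by a grid of cells $Q$ of diameter
$\Delta$, with centers $z_Q$. Suppose that a step of radius $\Delta$ starts at
$x\in Q$. Maximality gives $\pr(x,2\Delta)\le4M\Delta^2$. By \eqref{taylor},
$\phi\ge\phi(x)-O(\Delta^2)$ on $Q$. Hence only $O(1)$ steps of radius $\Delta$
start in $Q$. Also, by Lemma \ref{l:step}(i), some point within $2\Delta$ of
$Q$ satisfies \eqref{cert} with radius $2\Delta$. Let $V_Q$ be the compact set
of $v\in V$ for which such a point exists. The number of iterations is at most
\[
S(v)=C\Bigl(1+\sum\nolimits_\Delta\sum\nolimits_Q\mathbf 1\{v\in V_Q\}\Bigr)
\]
for a constant $C$. For \eqref{int} it suffices to show
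$\sum_Q\operatorname{vol}(V_Q)\lesssim1$ for each $\Delta$.

We use a discrete form of Minty's parametrization \cite{Minty}. Let $v\in V_Q$
and $v'\in V_{Q'}$ have certificates $(x,\lambda,\mu)$ and
$(x',\lambda',\mu')$, and put $u=x-x'$. With $\hat f$ the unperturbed
surrogate, $v=\nabla\hat f(x)+\nabla\hat c(x)\lambda-\mu+O(\Delta)$, and
likewise for $v'$. Complementarity gives $-(\mu-\mu')^\top u\ge0$. Both
$\nabla\hat c(x)^\top u$ and $\nabla\hat c(x')^\top u$ equal
$\hat c(x)-\hat c(x')+O(\|u\|^2)=O(\Delta^2+\|u\|^2)$. Thus, for a constant $A$,
\[
(v-v')^\top u\ge-(A-1)(\|u\|^2+\Delta^2).
\]
If $v+Az_Q=v'+Az_{Q'}$, then $v-v'=-Au+O(\Delta)$, and the last inequality
gives $\|u\|\lesssim\Delta$. So each point of $\R^d$ lies in $O(1)$ of the
translates $V_Q+Az_Q$. These translates lie in a ball of constant radius, which
proves \eqref{int}.

Markov's inequality gives (a). For (b), let
$\bar S_J(v)=\E[S(v)\mathbf 1_{\mathcal E}]$ at accuracy $\eta=t_J$. By
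\eqref{int}, $\sum_JJ^{-3}\bar S_J$ is integrable, so it is finite for almost
every $v$. For such $v$ we have $\bar S_J(v)\le C_vJ^3$, and Markov's
inequality applies again.
\end{proof}

\section{Lower bounds}\label{s:low}

\begin{theorem}[{\bf Lower bounds on the oracle complexity}]\label{thm:low}
Fix $m,n\ge1$. There are $L,\nu,\sigma,R$, depending only on $m$ and $n$, such
that the following holds for small $\eps$. Let a randomized algorithm return an
$\eps$-KKT point with probability at least $1-\gamma\ge7/8$ on every instance
satisfying Assumptions \ref{a1}--\ref{a3} and \eqref{R}.
\begin{itemize}
\item[\rm(i)] In the worst case it needs $\Omega(\eps^{-2}\log(1/\gamma))$
objective gradients, and as many constraint values.
\item[\rm(ii)] If $n\ge4$, it needs
$\Omega\bigl(\eps^{-2-(n-3)^2/(2n(n-1))}/\log(1/\eps)\bigr)$ objective gradients.
\end{itemize}
Each bound holds however often the other oracles are called.
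\end{theorem}

Symbols introduced in this section are local to it. Write
$x=(t,y,x_{n+1},\dots,x_d)$ with $t\in\R$, $y\in\R^k$ and $k=n-1$. Let
$\omega(0)=0$ and $\omega'(\alpha)=\min\{(\alpha-4)_+,1\}$. Our instances are
\[
f(x)=f_0(t,y)+\sum_{i=1}^m\omega(x_{n+i}),\qquad
c_i(x)=x_{n+i}-t-b,\qquad|b|\le\tfrac18 .
\]
Assumption \ref{a2} holds with $z=\mathbf 1/\sqrt d$ and $\nu=1/\sqrt d$.
Adding the stationarity conditions for $t,x_{n+1},\dots,x_d$ cancels $\lambda$.
So, with $C_3=4+\sqrt d$, every $\eps$-KKT point satisfies
\begin{equation}\label{kkt}
\partial_tf_0\ge-C_3\eps\ \text{ if }t\le3,\qquad
\partial_tf_0\le C_3\eps\ \text{ if }t\ge\tfrac12 .
\end{equation}

\begin{proof}[Proof of (i)]
Take $f_0=at+P(t)+\sum_ly_l$ with $P'(t)=\min\{t,3\}-2$ and $a$ small. By
\eqref{kkt}, an $\eps$-KKT point has $t=2-a+O(\eps)$ and
$x_{n+1}-t=b+O(\eps)$. For a large constant $A$, it therefore distinguishes
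$(a,b)=(0,0)$ from $(A\eps,0)$, and also from $(0,A\eps)$. In the sample
functions, replace the parameter in question by a $\pm1$ variable with that
mean. Then only $\nabla F$, respectively only $C$, is informative, and each
call has Kullback--Leibler divergence $O(\eps^2)$. The Bretagnolle--Huber
inequality \cite[Ch.~2]{Tsy} states that the two error probabilities of a test
sum to at least $\frac12\exp(-\mathrm{KL})$. This gives the bound.
\end{proof}

For (ii) we hide a valley, as in \cite{Vav,BM}, and let it alternate between
narrow and wide stretches. A narrow stretch is cheap to follow but hard to
find. In a wide stretch, only a slope of order $\eps$ points to the next narrow
one.

\begin{proof}[Proof of (ii)]
\emph{Construction.} Let $b=0$, $e=A\eps$, $r=\sqrt e$, $s=r^{(k-2)/k}$,
$B=\lceil s^{-(k-2)/(k+1)}\rceil$ and $\ell=1/B$. Since $k\ge3$,
\begin{equation}\label{scales}
r\ll s\ll\ell\ll1,\qquad r^{k-2}=s^k,\qquad s^{k-2}\asymp\ell^{k+1}.
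\end{equation}
For $j=1,\dots,B$, draw $z_j$ and $z_j'-z_j$ independently and uniformly from
the centered balls of radii $\ell$ and $s$ in $\R^k$. Put $z_0'=0$.

Split $[1,2]$ into consecutive intervals $I_1,\dots,I_B$ of length $\ell$.
Define a curve $u(t)$ and a weight $\chi(t)$ on the four quarters of $I_j$ as
follows, with every transition interpolated by $h$:
\[
\begin{array}{c|cccc}
\text{quarter}&1&2&3&4\\\hline
u&z_{j-1}'\to z_j&z_j&z_j\to z_j'&z_j'\\
\chi&1&1\to0&0&0\to1
\end{array}
\]
Outside $[1,2]$, extend both as constants. Then $\|u'\|\lesssim1$. Write
$w=y-7\cdot\mathbf 1$ and
\[
\Psi(t,w)=\chi(t)\,h\Bigl(2-\frac{\|w-u(t)\|}r\Bigr)
+(1-\chi(t))\,h\Bigl(2-\frac{\|w-z_j\|}{2s}\Bigr),
\]
where $t\in I_j$ in the second term, which vanishes outside $[1,2]$. We call
these the \emph{narrow} and \emph{wide} terms. For $a\in\{s,1\}$, let
$\Gamma_a\le0$ be the radial function that vanishes for $\|w\|\ge6a$ and has
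radial derivative $\|w\|/r$ on $[0,r]$, $1$ on $[r,5a]$, and $6-\|w\|/a$ on
$[5a,6a]$. With $D(t)=\int_0^th(4-\alpha)\,d\alpha$, set
\[
f_0=e\bigl[KD(t)(1-2\Psi)+\Gamma_s(w-u(t))+h(2-2t)\Gamma_1(w)\bigr]
+\omega(t+2)+\omega(\|w\|).
\]
The $t$-derivatives of the two $\Gamma$ terms are $O(1)$. Choose the constant
$K$ to exceed the sum of their absolute values by $1$, and choose $A>C_3$.
Because $e=r^2$ and every length scale is at least $r$, Assumption \ref{a1} and
\eqref{R} hold with constants depending only on $m$ and $n$.

\emph{Every $\eps$-KKT point has $t>2$ and $\|w-z_B'\|<r$.} If $\|w\|\ge5$,
then $w^\top\nabla_yf_0\ge\|w\|$, whereas the KKT conditions bound this by
$\eps(1+\|w\|)$. So $\|w\|<5$. Then $y\ge2\cdot\mathbf 1$, and the KKT
conditions give $\|\nabla_yf_0\|\le2\eps<e$. There are three cases.
\begin{itemize}
\item $r\le\|w-u(t)\|\le5s$. Differentiate along the unit vector from $u(t)$ to
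$w$. The term $\Gamma_s$ contributes $e$, and no term contributes negatively.
For the wide term this holds because its $w$-gradient is nonzero only where
$\|w-z_j\|\ge2s$ and $\|u(t)-z_j\|\le s$. So this case is impossible.
\item $\|w-u(t)\|>5s$. Here $\Psi=0$ nearby. If $t\le\frac12$, the radial
derivative is at least $e$ because of $\Gamma_1$. If $t\ge\frac12$, then
$\partial_tf_0\ge e$, contrary to \eqref{kkt}. So this case is impossible.
\item $\|w-u(t)\|<r$. Here $\Psi=1$ nearby. If $t\le2$, then
$\partial_tf_0\le-e$, contrary to \eqref{kkt}. So $t>2$, as claimed.
\end{itemize}

\emph{The oracle.} The constraints are exact. Let $F=f+\xi^\top(t,y)$, where
$\xi$ is $N(0,\varsigma^2I_n)$ conditioned on $\|\xi\|\le1$. Choose
$\varsigma^{-2}\asymp\log(1/\eps)$ so that the excluded event has probability
at most $\eps^4$. Suppose that the algorithm makes at most $Q$ gradient calls.
We may assume $Q\le\eps^{-3}$. Removing the conditioning then changes its
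success probability by at most $\eps$, so we treat $\xi$ as Gaussian.

By averaging, there is $j\le B-2$ such that the expected number of calls with
$t\in I_j\cup I_{j+1}$ is at most $4Q\ell$. Abort the algorithm before it makes
more than $40Q\ell$ such calls. It still succeeds with probability above $0.7$.

\emph{Cutting the valley at $I_j$.} Condition on $z_1,z_1',\dots,z_{j-1}',z_j$.
Define a reference oracle with the same noise. Up to the midpoint of $I_j$ its
mean is $\nabla f$. Beyond that midpoint, we omit from the mean the
contributions of the narrow term, of $\Gamma_s$, and of the wide terms with
index above $j$. This oracle does not depend on the remaining random points.

At a fixed query, the omitted gradients have sizes $O(e/r)$, $O(e)$ and
$O(e/s)$. They vanish unless $w$ is within $2r$, $6s$ and $4s$ of the
respective center. We bound the mean square of their sum over the remaining
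points, using \eqref{scales}.
\begin{itemize}
\item Let $t\in I_j\cup I_{j+1}$. Wherever the omitted narrow term is present,
$u(t)$ has density $O(s^{-k})$. The point $z_{j+1}$ has density
$O(\ell^{-k})$. So the mean square is
$O(e^2(r^{k-2}s^{-k}+1+s^{k-2}\ell^{-k}))=O(e^2)$.
\item For later $t$, all centers have density $O(\ell^{-k})$. So the mean
square is $O(e^2s^{k-2}\ell^{-k})=O(e^2\ell)$.
\end{itemize}
For the densities, note that in a convex combination of two independent points
one weight is at least $\frac12$.

Under the reference oracle, the queries are independent of the remaining
points. By the chain rule, the divergence $\mathrm{KL}$(reference
run\,$\|$\,true run) therefore has mean $O(\varsigma^{-2}e^2Q\ell)$. The
reference output is within $r$ of $z_B'$ with probability
$O((r/\ell)^k)<0.1$. So the mean total variation distance between the runs
exceeds $0.6$. Pinsker's inequality $\mathrm{TV}^2\le\mathrm{KL}/2$ now gives
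$Q\gtrsim\varsigma^2e^{-2}\ell^{-1}$. Finally,
$\ell\asymp\eps^{(n-3)^2/(2n(n-1))}$.
\end{proof}

\begin{remark}
By Theorems \ref{thm:trap} and \ref{thm:low}, the worst-case oracle complexity
is $\tilde\Theta(\eps^{-2})$ if and only if $n\le3$. Part (ii) uses the
convention that each call draws a fresh sample. It does not cover methods that
evaluate one sample at several points.
\end{remark}

\section{Conclusion}\label{s:con}

For problem \eqref{p} without sample-wise smoothness, constraint values cost
$\Theta(\eps^{-2}\log(1/\gamma))$ calls, and the gradient exponent is below $4$
for every number of degrees of freedom. That exponent equals $2$ in the worst
case exactly when $n\le3$, and the exponent $2$ is attained for almost every
linear term whatever $n$ is. The exact worst-case exponent for $n\ge4$ remains
open.

\end{document}
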